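# More Rankers or More Overlap? Data Collection for Policy Learning with Community Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent traits such as business skill are often measured by asking people to rank a small group of peers. A rank confounds a person's trait with the strength of her group. In the worst case, neither more rankers nor a larger experiment removes the resulting welfare loss. I show how much of it is removed when groups share a few members. Consider groups of size $g$ with about $k$ shared members each, $t$ rankers with noise $\sigma$, an experiment of size $n$, and cutoff rules of VC dimension $v$. The minimax regret over all ranking plans fixed in advance and all assignment procedures is of order
$$\sqrt{v/n}+\sigma/\sqrt t+1/\sqrt{g(1+k)}.$$
This holds for $k\le g/\log^4 g$, and for all $k\le g$ when rankers are accurate. Overlap therefore multiplies the effective group size by $k$ while adding a fraction $k/g$ to the cost of ranking. Linking neighboring groups on a grid attains the bound. I also characterize the precision of other layouts through the inverse square root of their Laplacian.

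## 1 Introduction

Many programs would like to target on traits that administrative data do not record. Neighbors and colleagues often know these traits, and the usual way to elicit this knowledge is to ask for a ranking. Villagers have ranked households by poverty (Alatas et al., 2012), and entrepreneurs have ranked each other by returns to capital (Hussam et al., 2022).

Opocher (2026) studies how to collect data when a policy depends on a proxy for a latent trait. He bounds regret, relative to an oracle that observes the trait, by a sampling term plus the proxy's error. With $t$ independent unbiased measurements, that error falls as $t^{-1/2}$. He then studies how to divide a budget between rankers and sample size in the data of Hussam et al. (2022).

Rankings, however, are not independent measurements. Every ranker in a group compares a person with the same peers. Someone who lands among strong peers is ranked low by all of them, however accurate they are. This leaves two questions open.

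First, what do rankings reveal about a person's position in the population? With disjoint groups of size $g$, the worst-case error is at least of order $g^{-1/2}$ for any number of rankers. I show that the answer changes when neighboring groups share $k$ members. With accurate rankers, the best mean squared error for a member of group $b$ is of order
$$\frac1g\left[(I+k^2L)^{-1/2}\right]_{bb},$$
where $L$ is the Laplacian of the graph of overlaps. On a large grid this is $1/(gk)$.

The reason is that rankings measure short distances precisely. The share of a group lying between two people at distance $d$ estimates $d$ with variance at most $d/g$. The nearest shared member is at distance about $1/k$. A person can therefore be located in the next group's ranking at a variance cost of $1/(gk)$. Each group reached in this way gives a new reading of her position.

Second, which data collection is optimal? I derive the minimax regret over all ranking plans with given group size and overlap, and show that a grid attains it. This yields conditions on sample size, rankers and overlap that are necessary and sufficient, up to constants, for a target regret. With disjoint groups, enrolling more than about $vg$ people does not improve the order of worst-case regret. Overlap lowers the regret floor from $g^{-1/2}$ to about $g^{-1}$ and at most doubles the cost of ranking.

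Section 1.1 discusses related work, and Section 2 gives the setting. Section 3 studies a given plan, Section 4 chooses the plan, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Contribution to the Literature

The decision problem follows Manski (2004) and Kitagawa and Tetenov (2018), and the design question follows Dominitz and Manski (2017). I take the oracle benchmark and the restrictions on the policy class from Opocher (2026). His bounds treat the proxy's precision as given and its error as independent of the trait given covariates. I derive the attainable precision from the ranking plan and optimize over plans.

The closest statistical results concern rank aggregation. Caragiannis et al. (2015) place each item in $g$ accurately ranked groups of size $g$. They show that the Borda count misorders a fraction $O(g^{-1/2})$ of pairs in general, and $O(g^{-1})$ when no two groups share more than one item. I obtain error of order $g^{-1}$ with each person in at most two neighboring groups.

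Mao et al. (2018) obtain optimal rates when comparisons are drawn uniformly from the whole population. For fixed comparison graphs, Pananjady et al. (2020) give a rate that depends only on degrees and is sharp for the least favorable graphs. It equals $g^{-1/2}$ for all the linked plans below, so it does not distinguish them from disjoint groups.

Laplacians and effective resistance are known to govern parametric comparison models (Hajek et al., 2014; Shah et al., 2016; Hendrickx et al., 2019; Chen, 2023; Han et al., 2026) and network fixed effects (Jochmans and Weidner, 2019). In those models the data carry cardinal differences. Here rankers may agree perfectly, so each group's whole scale must be calibrated. This is the source of the square root and of the squared overlap.

Linking scales through common persons is an old idea in test equating (Kolen and Brennan, 2014), and Dupas et al. (2022) aggregate partial peer rankings in the field. To my knowledge, the sharp value of such links for ordinal data was not known.

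Three proof devices are borrowed. The lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). They also use deformations that respect hard constraints, in the spirit of Richthammer (2007) and Miłoś and Peled (2015). One step of the upper bound is a stability argument in the spirit of Bousquet and Elisseeff (2002).

## 2 Formal Setting, Definitions, and Main Assumptions

**Data Generating Process.** The population consists of many sites of $N$ people. Person $i$ has covariates $X_i$, a latent trait $A_i$ and potential outcomes $Y_i(0),Y_i(1)$. These vectors are i.i.d. within and across sites.

**Ranking Plans.** A *plan* specifies $N$ and groups $S_1,\dots,S_K\subseteq\{1,\dots,N\}$, each with at most $g$ members. It is fixed in advance and used in every site. Each group has $t$ rankers. Ranker $r$ of group $b$ perceives $Q_{ibr}=A_i+U_{ibr}$ for each $i\in S_b$ and reports only the order of these perceptions.

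An *anchor* is a person who belongs to more than one group. If group $b$ has $k_b$ anchors, the plan's *overlap* is $(g/N)\sum_b k_b$. A plan with overlap $\bar k$ uses on average at most $1+\bar k/g$ group memberships per person. A plan with no anchors is *closed*.

**Definition 1 (Linked plan).** Take a connected graph on $K\ge2$ groups with degrees at most $\Delta$, and an integer $1\le k\le g/(2\Delta)$. In a *linked plan*, every group has $g$ members, adjacent groups share exactly $k$ people, other pairs share none, and nobody belongs to three groups. With $L$ the Laplacian of the graph, define
$$\omega_b:=\left[(I+k^2L)^{-1/2}\right]_{bb},\qquad \Gamma_b:=1+k\,(\omega_b-1/K).$$

**Policy Rules.** Rules have the form $G_\theta(x,a)=\mathbf 1\{s_\theta(x,a)\ge0\}$ for $a\in[0,1]$. Lower bounds are stated for *stratified cutoffs*, where $X_i\in\{1,\dots,v\}$ and $s_\theta(x,a)=a-\theta_x$ with $\theta\in[0,1]^v$.

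**Welfare.** The policymaker runs an experiment and then assigns treatments $\hat D_i$ in a new site. A *procedure* may use the experimental data, all rankings and all covariates in any way. Its regret is
$$R:=\sup_\theta\mathbb E\big[Y_i(G_\theta(X_i,A_i))\big]-\mathbb E\Big[\frac1N\sum_{i=1}^N Y_i(\hat D_i)\Big].$$
The minimax regret $R^*$ of a plan is the infimum over procedures of the supremum of $R$ over distributions satisfying the assumptions below.

### 2.1 Main Assumptions

**Assumption 1 (Experiment).**

1. **Bounded Outcomes.** Outcomes lie in $[-M/2,M/2]$.
2. **Random Assignment.** One person is drawn uniformly from each of $n$ sites and treated with probability $1/2$.

**Assumption 2 (Perceptions).** Given the traits, perceptions are independent of each other, of covariates and of outcomes. The law of $Q=Q_{ibr}$ depends only on $A=A_i$ and satisfies the following.

1. **Scale.** $Q$ is uniform on $[0,1]$ and $\mathbb E[Q\mid A]=A$.
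2. **Monotonicity.** $\mathbb P(Q>q\mid A=a)$ is nondecreasing in $a$.
3. **Noise.** $\mathbb E[\exp(|Q-A|/\sigma)\mid A]\le2$ for a known $\sigma\in[0,1]$. The case $\sigma=0$ means $Q=A$.
4. **Density.** $A$ is supported on an interval, on which its density lies in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda\ge3$.

Rankings have no units, so part 1 is a normalization: $A_i$ is the population percentile at which a ranker places person $i$ on average. The noise distribution is unknown and may depend on the trait.

**Example 1.** Let ability $Z$ be uniform on $[0,1]$, and let rankers order $Z+\sigma\xi/4$ with $\xi$ standard normal. Let $F$ be the distribution function of this sum, and set $Q=F(Z+\sigma\xi/4)$ and $A=\mathbb E[Q\mid Z]$. Then $F$ is 1-Lipschitz and $dA/dZ\in[1/3,1]$, so Assumption 2 holds. Cutoffs in $A$ are cutoffs in $Z$.

**Assumption 3 (Policy class).**

1. **VC Class.** The rules have VC dimension at most $v$.
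2. **Margin.** $\mathbb P(|s_\theta(X_i,A_i)|<u\mid X_i)\le\kappa u$ for all $\theta$ and $u>0$, for a fixed $\kappa\ge6$.
3. **Lipschitz Score.** Each $s_\theta(x,\cdot)$ is $L_s$-Lipschitz.

Constants $c,C>0$, and those implicit in $\asymp$, $\lesssim$ and $\gtrsim$, depend only on $\Lambda,\kappa,L_s$ and $\Delta$.

## 3 Learning Policies from Community Rankings

Section 3.1 bounds the precision of a linked plan. Section 3.2 turns this into regret and compares layouts. Section 3.3 allows unequal overlaps.

### 3.1 Performance when Groups Overlap

The usual proxy is a person's percentile within her group. With accurate rankers its conditional variance is $A_i(1-A_i)/(g-1)$, whatever the overlap. Using the anchors requires a different proxy.

**Algorithm 1 (Linked proxy for person $o$).** Call $o$ and the anchors the *key* people.

1. In each group, choose two disjoint reference sets of $m=\lfloor g/5\rfloor$ non-key people, called *pilot* and *main*. Split the rankers as evenly as possible into pilot and main rankers.
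2. For each key person $j\in S_b$, let $\tilde B_{jb}$ be the share of the pilot set ranked below $j$, averaged over pilot rankers. Define $B_{jb}$ in the same way from the main set and main rankers.
3. Call weights $\beta=(\beta_{jb})$ *admissible* if $\sum_{b:\,j\in S_b}\beta_{jb}=\mathbf 1\{j=o\}$ for every key $j$. For positions $p=(p_{jb})$, let
$$\psi_b(u;\beta,p)=\sum_j\beta_{jb}\mathbf 1\{u<p_{jb}\},\qquad \mathcal E(\beta;p)=\sum_b\min_{c_b}\int_0^1(\psi_b(u;\beta,p)-c_b)^2du .$$
4. With $\gamma=\sigma^2/t+1/(gk)$, let $\hat\beta$ minimize $\mathcal E(\beta;\tilde B)/g+\gamma|\beta|^2$ over admissible weights. Return $\hat A_o=\sum_{j,b}\hat\beta_{jb}B_{jb}$, truncated to $[0,1]$.

This is feasible generalized least squares on average ranks. It corrects the person's own score using the discrepancies between each anchor's two scores. For $\sigma=0$, I use a variant of the last step given in the proof.

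**Theorem 1 (Precision of the linked proxy).** Consider a linked plan under Assumption 2. Suppose that $\sigma=0$, or that $t\ge2$ and $k\log^4N\le g$. For every $o\in S_b$,
$$\mathbb E\big[(\hat A_o-A_o)^2\mid A_o\big]\le C\left(\frac{\omega_b}{g}+\Gamma_b\frac{\sigma^2}{t}\right).$$

The second term is ranker noise, which repetition removes. The first is the error from group composition, which depends on the plan.

**Theorem 2 (Lower bound for every proxy).** Consider a linked plan with $\sigma=0$. For every $o\in S_b$ and every function $\hat A_o$ of the rankings,
$$\mathbb E|\hat A_o-A_o|\ge c\sqrt{\omega_b/g}.$$

The composition term in Theorem 1 is therefore sharp for every person in every linked plan.

### 3.2 Regret and the Comparison Between Layouts

**Theorem 3 (Regret of a linked plan).** Let Assumptions 1–3 and the conditions of Theorem 1 hold. Set $\rho=K^{-1}\sum_b\sqrt{\omega_b/g}$ and $\Gamma=\max_b\Gamma_b$. Empirical welfare maximization with the linked proxy satisfies
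$$R\le CM\left(\sqrt{v/n}+\sigma\sqrt{\Gamma/t}+\rho\right).$$
For stratified cutoffs and $n\ge v$,
$$R^*\ge cM\left(\sqrt{v/n}+\sigma/\sqrt t+\rho\right).$$

The bounds match when $\sigma=0$ or $\Gamma$ is bounded. The next result evaluates them.

**Corollary 1 (Layouts).** In every linked plan,
$$\frac1N+\frac1{gk}\ \lesssim\ \frac{\omega_b}{g}\ \lesssim\ \frac1N+\frac{\log(2+k)}{gk},\qquad \Gamma_b\lesssim\log(2+k).$$
On a square grid, $\omega_b/g$ has the order of the left side and $\Gamma_b\le C$. On a ring, $\omega_b/g$ has the order of the right side.

Any connected layout thus obtains the gain from overlap up to a logarithm. Groups arranged along a ring road pay that logarithm, whatever the estimator. Groups spread over a plane do not. No bounded-degree layout improves on the grid's order, even if it links distant groups. This matters because rankers know only people who live near them.

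### 3.3 Performance with Unequal Overlaps

For irregular plans, precision can be read from the rankings themselves. In each ranking, join consecutive people by a unit resistor, and join the first and last to a common ground by unit resistors. Let $\Omega_o$ be the effective resistance between $o$ and the ground.

**Proposition 1 (Arbitrary overlap patterns).** Let $\sigma=0$. Suppose that every group has $g\ge2$ members, of whom at most $g/(16\log^2N)$ are anchors, and that everyone belongs to one or two groups. Then, with universal constants,
$$\inf_{\hat A_o}\mathbb E(\hat A_o-A_o)^2\asymp \mathbb E[\Omega_o]/g^2 .$$

There is no further restriction on how many groups a group overlaps with, or by how much. The right side can be simulated before any data are collected.

## 4 Optimal Data Collections

The policymaker now chooses the plan. Group size is limited by how many people a ranker knows.

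**Definition 2.** Let $R^*(n,t,g,\bar k)$ be the infimum of $R^*$ for stratified cutoffs over all plans with group size at most $g$ and overlap at most $\bar k$.

The infimum covers every site size and every pattern of groups, including those that place a person in many groups.

**Theorem 4 (Minimax optimal plan).** Let Assumptions 1–3 hold, with $n\ge v$, $t\ge2$, $g\ge2$ and $0\le\bar k\le g$. If $\sigma=0$ or $\bar k\le g/\log^4g$, then
$$R^*(n,t,g,\bar k)\asymp M\left(\sqrt{\frac vn}+\frac{\sigma}{\sqrt t}+\frac1{\sqrt{g(1+\bar k)}}\right).$$
The upper bound is attained by a square grid, or by closed groups if $\bar k<16$, and it holds for every class satisfying Assumption 3. In the remaining case the lower bound still holds, and the upper bound holds with last term $\log^2g/g$.

Each shared member is therefore worth, in order of magnitude, as much as enlarging the group by another $g$ people.

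**Corollary 2 (Necessary and sufficient resources).** In the range where Theorem 4 is sharp, regret $M\varepsilon$ is attainable if and only if, up to constants,
$$n\gtrsim\frac{v}{\varepsilon^2},\qquad t\gtrsim\frac{\sigma^2}{\varepsilon^2},\qquad 1+\bar k\gtrsim\frac1{g\varepsilon^2}.$$

This follows by bounding each term separately, and it has three consequences.

First, the three inputs cannot replace one another. With closed groups, increasing $n$ beyond $vg$ or $t$ beyond $\sigma^2g$ leaves the order of regret unchanged.

Second, overlap should grow with the experiment. To match the sampling error of $n$ observations, a plan needs $1+\bar k\gtrsim n/(vg)$.

Third, overlap is cheap. Suppose the cost is $c_nn+c_tt(1+\bar k/g)$, where $c_t$ pays for ranking everyone once. A budget $B_0\ge2vc_n+8c_t$ then buys minimax regret of order
$$M\left(\sqrt{vc_n/B_0}+\sigma\sqrt{c_t/B_0}+1/\sqrt{g(1+\bar k)}\right).$$
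The choice between rankers and sample size affects only the first two terms. Overlap lowers the third while changing the others by at most a constant factor.

## 5 Conclusions

When a latent trait is measured by rankings, precision depends on who is ranked with whom. A few members shared between neighboring groups reduce an error that repetition cannot remove in the worst case. A grid of such groups is minimax optimal up to constants.

The results have limits. They give orders of magnitude and do not quantify the gain for groups as small as five. With noisy rankers and nearly maximal overlap, a factor $\log^2g$ separates the bounds. The composition lower bound uses rankers who agree, and a known smooth noise distribution could allow better rates. Strategic reports, sorting of people into groups, and plans that adapt to earlier rankings are outside the model.

## Appendix: Formal Proofs

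For a linked plan, call the edges of the graph *links*. Let $\nabla$ be the signed link-by-group incidence matrix, so that $L=\nabla^\top\nabla$. Fix $o\in S_{b_0}$, let $\delta$ be the unit vector at $b_0$, and write $\omega=\omega_{b_0}$.

Let $\mu$ be the spectral measure defined by $\delta^\top F(L)\delta=\int F\,d\mu$. It has mass $1/K$ at zero and mean at most $\Delta$. Using Jensen's inequality for the second bound,
$$\omega\ge1/K,\qquad \omega\ge c/k,\qquad Kg/2\le N\le Kg. \tag{1}$$
Throughout, $\ell=\log N$.

### Proof of Theorem 1

By (1), $\omega/g\ge c/g^2$, so we may assume that $g$ exceeds any fixed constant. All probabilities are conditional on $A_o$. Write $\mathcal E(\beta;A)$ for the energy at positions $p_{jb}=A_j$.

**Step 1: Error for given weights.** Condition on the traits of key and pilot people, and on the pilot rankers' perceptions of them. Let $\beta$ be admissible and determined by this information. I show that
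$$\mathbb E\Big(\sum_{j,b}\beta_{jb}B_{jb}-A_o\Big)^2\le\frac{\mathcal E(\beta;A)}m+\frac Ct\Big(\sigma^2+\frac\sigma m\Big)|\beta|^2 . \tag{2}$$
The last term is at most $C\gamma|\beta|^2$.

Perceptions of main reference people are uniform, so $\mathbb EB_{jb}=A_j$. Admissibility makes the sum unbiased for $A_o$. The contributions of different groups are independent, so consider one group.

Let $F_r$ be the empirical distribution function of ranker $r$'s perceptions of the main set. The group contributes the average over main rankers of $\sum_j\beta_jF_r(Q_{jr})$. Given all $F_r$, the terms are independent across $(j,r)$. Let $Q,Q'$ be independent perceptions of $j$. The expected conditional variance of $F_r(Q_{jr})$ is
$$\tfrac12\mathbb E(F_r(Q)-F_r(Q'))^2\le\mathbb E(Q-Q')^2+\mathbb E|Q-Q'|/m\le C(\sigma^2+\sigma/m).$$
There are at least $t/3$ main rankers, which gives the last term of (2).

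The conditional mean is the average of $h(Q_{ir})$ over main people and main rankers, where $h(q)=\sum_j\beta_j\mathbb P(Q>q\mid A=A_j)$. Main people are independent, so its variance is at most $m^{-1}\int_0^1(h-c_b)^2$ for any $c_b$.

Order the key traits as $A_{(1)}<\dots<A_{(d)}$, and set $A_{(0)}=0$ and $A_{(d+1)}=1$. Let $p_l(q)=\mathbb P(Q>q\mid A=A_{(l)})$, with $p_0=0$ and $p_{d+1}=1$. Then
$$h(q)=\sum_{l=0}^d(p_{l+1}-p_l)(q)\sum_{j>l}\beta_{(j)} .$$
By monotonicity this is a convex combination, and $\int(p_{l+1}-p_l)=A_{(l+1)}-A_{(l)}$. Jensen's inequality gives $\int(h-c_b)^2\le\int(\psi_b(\cdot;\beta,A)-c_b)^2$, which proves (2).

**Step 2: Good weights exist.** I construct admissible weights $\beta^*$, depending on the key traits, with
$$\mathbb E\,\mathcal E(\beta^*;A)\le C\omega,\qquad\mathbb E|\beta^*|^2\le C\Gamma_{b_0}. \tag{3}$$

Let $z_j$ be the quantile of $A_j$. The energy is invariant under $a\mapsto1-a$, so assume $z_o\ge1/2$. With $L^+$ the pseudoinverse, define
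$$\phi(z)=\mathbf 1\{z<z_o\}\,e^{-(z_o-z)kL^{1/2}}\delta,\qquad f(z)=k\nabla(L^+)^{1/2}\phi(z).$$
On $z<z_o$ we have $\nabla^\top f=\phi'$. Hence
$$\phi(z)=\mathbf 1\{z<z_o\}\delta-\nabla^\top\int_z^1f .$$
For $y\ge0$, both $\int_0^1e^{-2uy}du$ and $e^{-y}$ are at most $(1+y^2)^{-1/2}$. Integrating against $\mu$ with $y=k\sqrt\lambda$ gives
$$\int_0^1|\phi|^2\le\omega,\qquad|\phi(0)|^2\le\omega,\qquad\int_0^1|f|^2\le k^2(\omega-1/K). \tag{4}$$

For an anchor $j$ of link $e$, let $J_j$ be the integral of $f_e$ over the points of $[0,1]$ whose nearest anchor of $e$ is $j$. Set
$$\beta^*_{jb}=\mathbf 1\{(j,b)=(o,b_0)\}-\nabla_{eb}J_j,$$
omitting the second term if $j$ is not an anchor. These weights are admissible.

Put $\tilde\phi_b(z)=\sum_j\beta^*_{jb}\mathbf 1\{z<z_j\}$, so that $\tilde\phi(0)=\phi(0)$. The anchors of $e$ cut $[0,1]$ into gaps. Let $\mathcal I_e(z)$ be the gap containing $z$. Moving a point to its nearest anchor can carry it across $z$ only if it lies in $\mathcal I_e(z)$. Therefore
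$$|\tilde\phi_b(z)-\phi_b(z)|\le\sum_{e\ni b}\int_{\mathcal I_e(z)}|f_e|. \tag{5}$$

By Cauchy–Schwarz on each gap,
$$\int_0^1\Big(\int_{\mathcal I_e(z)}|f_e|\Big)^2dz\le\int_0^1|\mathcal I_e|^2f_e^2,\qquad\sum_{j\in e}J_j^2\le2\int_0^1|\mathcal I_e|f_e^2 .$$
Gaps between uniform points satisfy $\mathbb E|\mathcal I_e(z)|^2\le C/k^2$ for every $z$, even if two anchors are deleted. With (4), this gives $\mathbb E\int|\tilde\phi|^2\le C\omega$ and the second part of (3). Finally, the density bound gives $\mathcal E(\beta^*;A)\le\Lambda\int|\tilde\phi|^2+|\phi(0)|^2$, which proves the first part.

**Step 3: The pilot finds good weights when $\sigma>0$.** I show that, with probability at least $1-1/N$,
$$\mathcal E(\beta;\tilde B)+g\gamma|\beta|^2\asymp\mathcal E(\beta;A)+g\gamma|\beta|^2\quad\text{for all }\beta. \tag{6}$$

Let $\pi(a,a')$ be the probability that trait $a$ is ranked above trait $a'$. Extend it linearly in $a$ outside the support, with value 0 at $a=0$ and 1 at $a=1$. It is nondecreasing in $a$, and $\mathbb E\pi(a,A)=a$. Let $\hat\pi_b(a)$ be its average over the pilot set of group $b$.

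Partition $[0,1]$ into cells of equal length $w\asymp\ell/g$, with a large implied constant. Put $\eta=C(\ell\sigma/\sqrt t+\ell^2/g)$ with $C$ large. By Chernoff's bound and a union bound, the following hold in all groups with probability at least $1-1/(2N)$.

- The increment of $\hat\pi_b$ over each cell lies in $[w/2,2w]$. It is an average of $m$ independent variables in $[0,1]$ with mean $w$.
- Every interval of length $y$ contains a share at most $C(y+w)$ of the pilot traits.
- Every interval of length $4\eta$ contains at most $\nu=C(k\eta+\ell)$ key traits.

The linear interpolant $\chi_b$ of $\hat\pi_b$ is then a bijection of $[0,1]$ with slopes in $[1/2,2]$, and $|\chi_b-\hat\pi_b|\le2w$.

Given the traits, $\tilde B_{jb}$ averages at least $t/3$ independent scores with mean $\hat\pi_b(A_j)$. A ranker reverses $i$ and $j$ only if $|A_i-A_j|\le2|U_j|$ or $|A_i-A_j|\le2|U_i|$.

The share of pilot people satisfying the first condition is at most $C(|U_j|+w)$. The number satisfying the second is a sum of independent indicators with mean at most $\sum_i2e^{-|A_i-A_j|/(2\sigma)}\le Cm(\sigma+w)$. Each centered score thus has sub-exponential norm at most $C(\sigma+w)$. By Bernstein's inequality, outside a further event of probability $1/(2N)$,
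$$|\tilde B_{jb}-\chi_b(A_j)|\le\eta\quad\text{for all }j,b.$$

Replacing $A_j$ by $\chi_b(A_j)$ changes $\mathcal E$ by a factor at most 2, by a change of variables. Replacing $\chi_b(A_j)$ by $\tilde B_{jb}$ adds to $\psi_b$ terms $\pm\beta_{jb}$ on intervals of length at most $\eta$. At most $\nu$ of these intervals cover any point. The squared $L^2$ change, summed over groups, is therefore at most $\nu\eta|\beta|^2$.

Since $k\ell^4\le g$ and $\ell^2\sigma/\sqrt t\le g\sigma^2/t+\ell^4/g$,
$$\nu\eta\le C\Big(\frac{k\ell^2\sigma^2}t+\frac{k\ell^4}{g^2}+\frac{\ell^2\sigma}{\sqrt t}+\frac{\ell^3}g\Big)\le C\Big(\frac{g\sigma^2}t+\frac1k\Big)=Cg\gamma .$$
This proves (6).

The event in (6) is determined by the information conditioned on in Step 1. Combining (2), (6), the optimality of $\hat\beta$ and (3) bounds the mean squared error by $C(\omega/g+\gamma\Gamma_{b_0})+1/N$. By (1), both $\Gamma_{b_0}/(gk)$ and $1/N$ are at most $C\omega/g$. This proves the theorem for $\sigma>0$.

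**Step 4: The case $\sigma=0$.** Traits are now uniform. The key people cut each group's copy of $[0,1]$ into *segments*. Let $n_s$ count the pilot people in segment $s$, and let $\psi_s$ be the value there of $\psi_b(\cdot;\beta,A)-c_b$. Choose admissible $\beta$ and constants $c_b$ to minimize
$$\|\psi\|^2:=\sum_s(1+n_s)\psi_s^2 .$$
This uses only the rankings. Write $\|\psi\|_b^2$ for the part from group $b$.

Add an independent uniform pilot point $\xi$ to group $b$. Let $\psi^+$ be the new minimizer and $d=\psi^+-\psi$. Subtracting the first-order conditions gives, in the original norm,
$$\|d\|^2=-\psi^+(\xi)\,d(\xi).$$
Since $|d(\xi)|\le\|d\|$, it follows that
$$\|d\|\le|\psi^+(\xi)|\le|\psi(\xi)|\le2|\psi^+(\xi)|.$$
Also $\psi(\xi)^2\le\|\psi\|_b^2$, so $\|\psi^+\|_b^2+\psi^+(\xi)^2\le5\|\psi\|_b^2$. The $m+1$ pilot points are exchangeable, and hence
$$\mathbb E\psi(\xi)^2\le4\,\mathbb E\psi^+(\xi)^2\le\frac{20}{m+1}\mathbb E\|\psi\|_b^2 .$$
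Summing over groups and applying (2),
$$\mathbb E(\hat A_o-A_o)^2\le20\,m^{-2}\,\mathbb E\|\psi\|^2. \tag{7}$$

Compare the minimizer with $\tilde\phi$ from Step 2:
$$\mathbb E\|\psi\|^2\le m\,\mathbb E\int|\tilde\phi|^2+\mathbb E\sum_s\tilde\phi_s^2 .$$
The first term is at most $Cg\omega$. In the second, every nonzero segment has a key person at its upper end.

For an anchor $j\ne o$, apply (5) just below $z_j$ and enlarge the gaps by deleting $j$. The point $z_j$ is uniform and independent of the enlarged gaps. Thus
$$\mathbb E\tilde\phi_b(z_j-)^2\le C\Big(\int\phi_b^2+k^{-2}\sum_{e\ni b}\int f_e^2\Big).$$
These terms sum to at most $Ck\omega$. The value just below $o$ equals $\beta^*_{ob}$ plus either zero or a value already counted. By (1) and (3), it also contributes at most $Ck\omega$. Hence $\mathbb E\|\psi\|^2\le Cg\omega$, and (7) completes the proof. ∎

### A lower bound for ordinal data

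Let $\sigma=0$, so that the vector $A$ is uniform on $[0,1]^N$. Call a Lipschitz map $V:[0,1]^N\to\mathbb R^N$ *tangent* if it satisfies two conditions:

- $V_i=0$ whenever $a_i\in\{0,1\}$;
- $V_i=V_j$ whenever $a_i=a_j$ and $i,j$ share a group.

**Lemma 1.** Let $V$ be tangent, with Jacobian $DV$, and put $\mathcal J=\mathbb E(\operatorname{div}V)^2$. Then
$$\mathcal J=\mathbb E\operatorname{tr}[(DV)^2]\le\sum_i\mathbb E|\operatorname{grad}V_i|^2 .$$
Every function $\hat A_o$ of the rankings satisfies $\mathbb E(\hat A_o-A_o)^2\ge(\mathbb EV_o)^2/\mathcal J$. If $0\le V_o\le\bar V$, it also satisfies
$$\mathbb E|\hat A_o-A_o|\ge\frac{(\mathbb EV_o)^2}{4\bar V\sqrt{\mathcal J}} .$$

*Proof.* Extend $V_i$ to the torus $(\mathbb R/2\mathbb Z)^N$, oddly in $a_i$ and evenly in the other coordinates. The extension is Lipschitz. Parseval's identity gives $\int\partial_iV_i\,\partial_jV_j=\int\partial_jV_i\,\partial_iV_j$. Both integrands are even in every coordinate, which proves the first claim.

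Given the rankings $\mathcal S$, the vector $A$ is uniform on a convex polytope, and $V$ is tangent to its facets. The divergence theorem gives
$$\mathbb E[(\hat A_o-A_o)\operatorname{div}V\mid\mathcal S]=\mathbb E[V_o\mid\mathcal S].$$
Cauchy–Schwarz proves the second claim.

Let $\varsigma$ be the posterior standard deviation of $A_o$, and let $Z=\mathbb E[(\operatorname{div}V)^2\mid\mathcal S]$. The same identity at the posterior mean gives $\mathbb E[V_o\mid\mathcal S]\le\varsigma\sqrt Z$. This quantity is also at most $\bar V$, so
$$\mathbb EV_o\le\mathbb E\sqrt{\bar V\varsigma\sqrt Z}\le\sqrt{\bar V\,\mathbb E\varsigma}\;\mathcal J^{1/4}.$$
The posterior of $A_o$ is log-concave, as a marginal of the uniform law on a convex set. A log-concave density with standard deviation $\varsigma$ is at most $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5). Its mean distance from any point is therefore at least $\varsigma/4$. ∎

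For one closed group of $m'$ people, $V_i=a_i(1-a_i)$ gives
$$\mathbb E|\hat A_o-A_o|\ge1/(36\sqrt{m'}). \tag{8}$$

### Proof of Theorem 2

**Step 1: The vector field.** Let $T=(I+k^2L)^{1/2}$ and $\varphi(u)=T^{-1}e^{-uT}\delta$. Then
$$\int_0^\infty\big(|\varphi'|^2+|\varphi|^2+k^2|\nabla\varphi|^2\big)du=2\int_0^\infty|e^{-uT}\delta|^2du=\omega. \tag{9}$$
The largest coordinate of $\varphi(0)$ is $\varphi_{b_0}(0)=\omega$. Indeed, $T^{-1}=\frac2\pi\int_0^\infty((1+y^2)I+k^2L)^{-1}dy$, and each resolvent applied to $\delta$ is largest at $b_0$ by the maximum principle.

For $a\in[0,1]^N$, call a link *$r$-open for $i$* if one of its anchors $j$ has $|a_j-a_i|\le r$. Let $\mathcal C_i(r)$ be the set of groups reachable through such links from a group containing $i$. With $\epsilon=1/(8\Delta k)$, define
$$V_i(a)=a_i(1-a_i)\,\frac1\epsilon\int_0^\epsilon\max_{b\in\mathcal C_i(r)}\varphi_b(|a_i-a_o|)\,dr .$$
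If $i,j$ share a group and $a_i=a_j$, then $\mathcal C_i(r)=\mathcal C_j(r)$, so $V_i=V_j$. Also $V_o=\omega a_o(1-a_o)$.

**Step 2: Its gradient.** Moving all coordinates by at most $d$ places the new $\mathcal C_i(r)$ between the old $\mathcal C_i(r-2d)$ and $\mathcal C_i(r+2d)$. The maximum is monotone in $r$. Hence $V$ is Lipschitz, and with $\mathcal C=\mathcal C_i(\epsilon)$,
$$|\operatorname{grad}V_i|\le\max_{\mathcal C}|\varphi_b|+2\max_{\mathcal C}|\varphi_b'|+\frac2\epsilon\Big(\max_{\mathcal C}\varphi_b-\min_{\mathcal C}\varphi_b\Big),$$
where all functions are evaluated at $|a_i-a_o|$.

Condition on $A_i$ and $A_o$, with $i\ne o$. Apart from at most two links containing $i$ or $o$, links are $\epsilon$-open independently, each with probability at most $1/(4\Delta)$. A self-avoiding path with $l$ links is thus open with probability at most $(4\Delta)^{2-l}$.

Bound each squared maximum by a sum over open paths, and use Cauchy–Schwarz along each path. This gives
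$$\mathbb E\big[|\operatorname{grad}V_i|^2\mid A_i,A_o\big]\le C\sum_{\text{paths}}(4\Delta)^{-l}\Big(\varphi_{\rm end}^2+(\varphi'_{\rm end})^2+k^2l\sum_{e\in\text{path}}(\nabla\varphi)_e^2\Big).$$
The sum is over self-avoiding paths from one fixed group containing $i$.

**Step 3: Summation.** Each group has $g$ members, and $|A_i-A_o|$ has density at most 2. A given group ends at most $\Delta^l$ paths of length $l$. A given link lies on at most $2l\Delta^{l-1}$ of them. By (9),
$$\sum_{i\ne o}\mathbb E|\operatorname{grad}V_i|^2\le Cg\omega\sum_{l\ge0}(1+l^2)4^{-l}\le Cg\omega .$$
The term $i=o$ is at most $\omega^2\le g\omega$. Lemma 1, with $\mathbb EV_o=\omega/6$ and $\bar V=\omega/4$, gives the result. ∎

### Proof of Theorem 3

**Upper bound.** Suppose $\mathbb E[(\hat A_i-A_i)^2\mid A_i]\le r_i^2$. The same bound holds given $(X_i,A_i)$, because rankings are independent of $X_i$ given $A_i$. For each $\theta$, Chebyshev's inequality and Assumption 3 give
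$$\mathbb P\big(G_\theta(X_i,\hat A_i)\ne G_\theta(X_i,A_i)\big)\le\mathbb E\min\Big\{1,\frac{L_s^2r_i^2}{s_\theta(X_i,A_i)^2}\Big\}\le\int_0^1\frac{\kappa L_sr_i}{\sqrt y}dy=2\kappa L_sr_i .$$

The experimental observations, including their proxies, are i.i.d. draws of a random person from a site. Theorem 2.1 of Kitagawa and Tetenov (2018) applies. With outcomes in $[-M/2,M/2]$ and propensity $1/2$, it bounds the expected shortfall of empirical welfare maximization from the best rule in a class of VC dimension $v$ by $CM\sqrt{v/n}$. Therefore
$$R\le CM\sqrt{v/n}+2M\kappa L_s\,\frac1N\sum_ir_i. \tag{10}$$
Theorem 1 and (1) give the stated bound.

**Lower bound.** I give three bounds that apply to any plan in which at least half of the people belong to at most one group. Take $X$ uniform and independent of $A$.

*(i) Sampling.* Let $Y(0)=0$. Let $Y(1)=\pm M/2$ have mean $\zeta_X\alpha M/2$, with $\alpha=\frac14\sqrt{v/n}$ and $\zeta$ uniform on $\{\pm1\}^v$. Flipping one sign changes the experiment by Kullback–Leibler divergence at most $3n\alpha^2/(2v)<1/8$, and hence by total variation at most $1/4$. Each new person receives the wrong treatment with average probability at least $3/8$. Thus $R^*\ge cM\sqrt{v/n}$.

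*(ii) Ranker noise.* Use Example 1 with $Y(1)=-Y(0)=\frac M2\operatorname{sign}(Z-\frac12)$, and reveal all perceptions. A person with at most $t$ perceptions is misassigned with probability at least
$$\int_0^1\Phi\big(-4\sqrt t\,|z-\tfrac12|/\sigma\big)dz\ge c\sigma/\sqrt t,$$
where $\Phi$ is the standard normal distribution function. Thus $R^*\ge cM\sigma/\sqrt t$.

*(iii) Composition.* Let $Q=A$, which is allowed for every $\sigma$, and let $Y(1)=-Y(0)=\frac M2\operatorname{sign}(A-u)$. Let $F_i$ be the posterior distribution function of $A_i$ given the new site's rankings. The experiment is independent of that site. Even if $u$ is known, person $i$ is misassigned with probability at least $\mathbb E\min\{F_i(u),1-F_i(u)\}$. Its integral over $u$ is the mean absolute error of the posterior median. Hence
$$R^*\ge\frac MN\sum_i\inf_{\hat A_i}\mathbb E|\hat A_i-A_i|. \tag{11}$$

In a linked plan each group has at least $g/2$ non-anchors, so Theorem 2 bounds (11) below by $cM\rho$. The largest of the three bounds is at least their average. ∎

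### Proof of Corollary 1

The general lower bound is (1). For the upper bounds, use
$$\omega-\frac1K\le\int_0^1\mu\big((0,(ky)^{-2}]\big)\,dy. \tag{12}$$

The next argument follows the spectral embedding method of Lyons and Oveis Gharan (2018). Let $f$ be the projection of $\delta$ on eigenvalues in $(0,\lambda]$, and suppose $q=\mu((0,\lambda])>0$. Then $f_{b_0}=|f|^2=q$, $|\nabla f|^2\le\lambda q$ and $\sum_bf_b=0$.

At most $4/q$ groups have $f_b>q/2$. Some path of at most $4/q$ links therefore leads from $b_0$ to a group with $f_b\le q/2$. Cauchy–Schwarz along it gives $q^2/4\le4\lambda$. Thus $\mu((0,\lambda])\le\min\{1,4\sqrt\lambda\}$, and (12) is at most $C\log(2+k)/k$.

On a square grid, the cosine eigenvectors indexed by $(p,p')$ have squared entries at most $4/K$ and eigenvalues at least $4(p^2+p'^2)/K$. Hence $\mu((0,\lambda])\le C\lambda$, and (12) is at most $C/k$.

On a ring,
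$$\omega=\frac1K\sum_{p=0}^{K-1}\Big(1+4k^2\sin^2\frac{\pi p}K\Big)^{-1/2}\ge\int_0^1\frac{dy}{1+2\pi ky}\ge c\,\frac{\log(2+k)}k .$$
Together with $\omega\ge1/K$, this proves the last claim. ∎

### Proof of Proposition 1

For bounded $g$ both sides are of constant order, so let $g$ be large.

**Upper bound.** The derivation of (7) does not use the pattern of overlaps. Its feasible vectors $(\psi_s)$ are exactly the unit flows from $o$ to the ground. Thomson's principle states that effective resistance is the least energy of such a flow. A segment contains at least $1+n_s$ unit resistors, so the minimum of $\|\psi\|^2$ is at most $\Omega_o$. Now apply (7).

**Lower bound.** Give each resistor $e$ a resistance $d_e$ equal to the trait gap that it spans, treating the ground as 0 or 1. Send a unit current from $o$ to the ground. Let $V(a)$ be the potentials and $\iota_e$ the currents, so that $V_o=\sum_ed_e\iota_e^2$.

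Let $E$ be the resistor-by-person incidence matrix, oriented upward, and let $\mathsf d=\operatorname{diag}(d_e)$. Differentiating the equation $E^\top\mathsf d^{-1}EV=\mathbf 1_{\{o\}}$ gives
$$DV=(E^\top\mathsf d^{-1}E)^{-1}E^\top\mathsf d^{-1}\operatorname{diag}(\iota)E .$$
The entries of $(E^\top\mathsf d^{-1}E)^{-1}E^\top\mathsf d^{-1}$ are currents of unit flows, so $DV$ is bounded. At a tie, $V$ converges from every side to the potential with zero resistors contracted. Thus $V$ is tangent.

With $\Pi$ the orthogonal projection on the range of $\mathsf d^{-1/2}E$,
$$\operatorname{tr}[(DV)^2]=\operatorname{tr}[(\Pi\operatorname{diag}(\iota))^2]\le|\iota|^2 .$$
I show below that $\mathbb E|\iota|^2\le Cg\,\mathbb EV_o$. Lemma 1 and Thomson's principle then give
$$\mathbb E(\hat A_o-A_o)^2\ge\frac{(\mathbb EV_o)^2}{\mathbb E|\iota|^2}\ge c\,\frac{\mathbb E|\iota|^2}{g^2}\ge c\,\frac{\mathbb E\Omega_o}{g^2}.$$

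The current $\iota_s$ on a segment depends only on key traits. Given these, the segment contains on average at most $g|s|$ other people. Hence $\mathbb E|\iota|^2\le g\,\mathbb EV_o+\mathbb E\sum_s\iota_s^2$.

Call a segment *short* if $|s|<\ell^2/g$, and *long* otherwise. Short segments join key people into clusters. Each key person shares a group with at most $d=g/(8\ell^2)$ other key people. In a graph with degrees at most $d$, a vertex lies in at most $(\mathrm ed)^j$ trees with $j$ edges. Each such tree consists of short segments with probability at most $(2\ell^2/g)^j$. A person's cluster therefore exceeds size $j$ with probability at most $(\mathrm e/4)^j$.

A cluster of size $q$ touches at most $4q$ segments. Current has no cycles and the ground only absorbs it, so a short segment carries at most the total current entering its cluster. The cluster's short segments thus satisfy
$$\sum\iota_s^2\le8q\,\mathbf 1\{o\text{ is in the cluster}\}+32q^2\sum_{\text{adjacent long }s}\iota_s^2 .$$

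With probability at least $1-N^{-2}$, all clusters have $q\le C\ell$. On the complement, use $\sum_s\iota_s^2\le4N$. Since $\ell^2\sum_{\rm long}\iota_s^2\le gV_o$, we obtain $\mathbb E\sum_s\iota_s^2\le C(1+g\,\mathbb EV_o)$. Finally, $V_o$ is at least a quarter of the smallest resistance adjacent to $o$, so $\mathbb EV_o\ge c/g$. This proves the required inequality. ∎

### Proof of Theorem 4

**Lower bound.** In any feasible plan, $\sum_bk_b\le\bar kN/g\le N$. Each anchor is counted at least twice, so at least $N/2$ people are non-anchors. Bounds (i) and (ii) in the proof of Theorem 3 therefore apply.

It remains to bound (11). Treat an unranked person as a group of one. Summed over non-anchors, the number of anchors in one's own group is at most $g\sum_bk_b\le\bar kN$. Hence at least $N/4$ non-anchors belong to groups with at most $4\bar k$ anchors.

Fix such a person $o$. Reveal the traits of everyone except the non-anchors of her group. For those people, reveal the gap between the group's anchors in which each lies. Let $\mathcal I$ be the gap containing $o$, and let $m'$ be the number of these people in it.

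Their traits are i.i.d. uniform on $\mathcal I$, and the rankings reveal only their order. By (8), the conditional error is at least $c|\mathcal I|/\sqrt{m'}$. Since $\mathbb E[m'\mid\mathcal I]\le1+g|\mathcal I|$, Jensen's inequality gives
$$\mathbb E|\hat A_o-A_o|\ge c\,\mathbb E\frac{|\mathcal I|}{\sqrt{1+g|\mathcal I|}} .$$
There are at most $4\bar k+1$ gaps, so $|\mathcal I|\ge1/(8\bar k+2)$ with probability at least $1/2$. As $\bar k\le g$, the right side is at least $c/\sqrt{g(1+\bar k)}$. Substituting in (11) completes the lower bound.

**Upper bound.** If $\bar k<16$, use closed groups and put weight one on the person's own score. By (2), the conditional mean squared error is at most $C(1/g+\sigma^2/t)$. This bound is trivial when $g$ is bounded. Now apply (10).

If $\bar k\ge16$, set $k=\lfloor\bar k/16\rfloor$ and use a square grid of side $\lceil\sqrt k\rceil+1$. Then $k\le K\le9k\le g$. This is a linked plan with $\Delta=4$ and overlap at most $8k\le\bar k$.

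Since $N\le g^2$, we have $k\log^4N\le\bar k\log^4g$, so Theorem 1 applies under either hypothesis of the theorem. By Corollary 1, $\omega_b\le C/k$ and $\Gamma_b\le C$. Theorem 3 gives the bound.

If $\sigma>0$ and $\bar k>g/\log^4g$, apply the same construction with overlap $g/\log^4g$. ∎
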